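\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\wt}{\widetilde}
\newcommand{\Cl}{\mathcal A(\mathfrak m,\mathfrak M)}

\begin{document}
\title[On the Restart Times of a Recurrent Diffusion Process]{On the Restart Times of a Recurrent Diffusion Process and the Estimation of its Decreasing Drift Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent copies of a recurrent diffusion can be cut out of a single path by waiting, after each window of length $T$, for the next return to the starting point. We ask what these restart times reveal about the drift when the copies themselves are not observed. For an arbitrary recurrent diffusion with known volatility, we prove that the restart times, together with the side from which each return occurs, determine the drift on the whole line, with an optimal logarithmic modulus of stability. For strictly decreasing drifts with bounded derivative, the minimax risk from $N$ signed restart times is exactly of order $1/\log N$. Without the signs, the drift can be continuously deformed, keeping the law of the restart times fixed, if and only if the starting point is a zero of an eigenfunction of the generator.
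\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $W$ be a Brownian motion, let $x_0\in\mathbb R$, and let $X$ solve
\begin{equation}\label{model}
X_t=x_0+\int_0^ta(X_s)ds+\int_0^t\sigma(X_s)dW_s,\quad t\ge0.
\end{equation}
For $0<\mathfrak m<\mathfrak M$, set
\[
\Cl=\{a\in C^1(\mathbb R):-\mathfrak M\le a'\le-\mathfrak m,\ |a(x_0)|\le\mathfrak M\},
\]
and let $\mathcal A$ be the union of these classes. The following assumption is in force whenever we refer to Model (\ref{model}).

\begin{assumption}\label{ass}
The drift $a$ belongs to $\mathcal A$. The volatility $\sigma\in C^2(\mathbb R)$ is known, $\inf\sigma>0$, and $\sigma$, $\sigma'$ and $\sigma''$ are bounded.
\end{assumption}

\noindent
Apart from the knowledge of $\sigma$ and the condition on $\sigma''$, this is the setting of Marie \cite{M26}. The process $X$ is recurrent, so for a fixed $T>0$ the \emph{restart times}
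\[
\tau_1=0,\qquad\tau_{i+1}=\inf\{t>\tau_i+T:X_t=x_0\}
\]
are finite. In \cite{M26} they serve to produce the independent copies $(X_{\tau_i+t})_{t\in[0,T]}$. From $N$ such copies, a continuously differentiable and strictly decreasing estimator of $a$ is built, whose $\mathbb L^1$-risk on an interval $I_0=[\texttt l_0,\texttt r_0]$, $\texttt l_0<\texttt r_0$, is $O(N^{-1/3})$. The restart times are then discarded. We consider the opposite situation: \emph{if the copies are discarded and only the restart times are kept, can the drift still be recovered?}

\medskip\noindent
{\bf Observation scheme:} We observe either the durations $\tau_{i+1}-\tau_i$, or the signed durations
\[
V_i=(\tau_{i+1}-\tau_i)\sgn(X_{\tau_i+T}-x_0),\quad i=1,\dots,N.
\]
These are i.i.d.\ by the strong Markov property. The sign of $V_i$ tells whether the return at time $\tau_{i+1}$ occurs from above or from below. Such data are produced by a detector placed at the level $x_0$ which stays blind for a time $T$ after each detection. Our answer has three parts.
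\begin{itemize}
\item The law of $V_1$, for a single value of $T$, determines $a$ on $\mathbb R$ (Theorem \ref{stab}).
\item The minimax risk over $\Cl$ is of order $1/\log N$, both in $\mathbb L^1(I_0)$ and uniformly on $I_0$. Observing $\sgn(X_t-x_0)$ at every time $t\le\tau_{N+1}$ would not improve this rate (Theorems \ref{upper} and \ref{lower}).
\item The signs cannot be dispensed with. There is a nonconstant curve of strictly decreasing drifts through $a$ along which the law of $|V_1|$ is constant if and only if $x_0$ is a zero of an eigenfunction of the generator (Theorem \ref{nodes}).
\end{itemize}

\medskip\noindent
The closest earlier result is Krein's correspondence (see Knight \cite{K81} and Kotani and Watanabe \cite{KW82}), by which the L\'evy measure of the excursion lengths of a reflected diffusion determines its speed measure in natural scale. It does not apply directly here. We see only the excursion straddling the time $T$, whose law is biased by an unknown weight depending on the drift on both sides of $x_0$. Bal and Chou \cite{BC04} study the identification of a diffusion from exit time distributions. Newton and Vega Coso \cite{NV26} obtain polynomial minimax rates from exit times and exit sides, when the starting points are observed and spread over the whole interval. With a single level, the problem is closer to Calder\'on's. For the latter, Mandache \cite{M01} proves exponential instability, and Abraham and Nickl \cite{AN19} obtain statistical rates which are optimal up to the exponent of the logarithm. Daud\'e et al.\ \cite{DKN21} derive logarithmic stability estimates from Weyl functions in a radial setting. To our knowledge, neither identifiability nor a rate was known for restart times, and the exact minimax rate was not known even when the whole sign process is observed.

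Several ideas in the proofs are borrowed. The bias is removed by a splitting of Wiener--Hopf type. The passage from the Weyl function to the drift is a quantitative version of Bennewitz's proof \cite{B01} of the local Borg--Marchenko theorem. The lower bound uses the Borsuk--Ulam theorem as in nonlinear approximation theory \cite{DHM89}, with the parametrization of Hobby and Rice \cite{HR65}. The deformation is obtained by the double commutation method (see Gesztesy and Teschl \cite{GT96}, and McKean and Trubowitz \cite{MT82} for the harmonic oscillator). The special role of the eigenvalues common to two half-lines is known in inverse spectral theory (see Gesztesy and Simon \cite{GS96}).

\medskip\noindent
{\bf Estimator:} Let $F_a$ be the distribution function of $V_1$, which is continuous by (\ref{lastexit}) below, and let $\widehat F_N$ be the empirical distribution function of $V_1,\dots,V_N$. Fix a sequence $(a_j)$ in $\Cl$ such that $(F_{a_j})$ is uniformly dense in $\{F_a:a\in\Cl\}$. We define $\widehat a_N$ as the first $a_j$ satisfying
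\[
\|F_{a_j}-\widehat F_N\|_\infty\le\inf_k\|F_{a_k}-\widehat F_N\|_\infty+N^{-1/2}.
\]
This minimum distance estimator is continuously differentiable and strictly decreasing, and involves no bandwidth. We do not address its computation.

\medskip\noindent
Section \ref{s2} contains the results which hold for every recurrent drift, and Section \ref{s3} those on Model (\ref{model}). Two explicit examples are given in Section \ref{s4}, and all proofs in Section \ref{s5}.

\medskip\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
\item $\|\cdot\|_{\infty,I}$ is the supremum norm on $I$, and $\|\cdot\|_\infty=\|\cdot\|_{\infty,\mathbb R}$.
\item When two drifts $b$ and $\wt b$ are compared, the objects attached to $\wt b$ carry a tilde.
\item The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the positive constants $c$ and $C$, depend only on the parameters named in the statement being proved.
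\end{itemize}

\section{Identification and stability for an arbitrary recurrent drift}\label{s2}
No monotonicity is needed in this section. Let $\mathcal B$ be the set of all $b\in C^1(\mathbb R)$ for which the diffusion
\[
Y_t=\int_0^tb(Y_s)ds+W_t
\]
is recurrent, and for $R,\mathfrak b>0$ let
\[
\mathcal B(R,\mathfrak b)=\{b\in\mathcal B:|b|+|b'|\le\mathfrak b\textrm{ on }[-R-1,R+1]\}.
\]
Set $\tau=\inf\{t>T:Y_t=0\}$ and $V=\tau\sgn(Y_T)$, and let $u(t)$ be the density of $Y_t$ at $0$. We begin with the information carried by the unsigned duration.

\begin{proposition}\label{unsigned}
For $b,\wt b\in\mathcal B$, the following are equivalent:
\begin{enumerate}
\item $\tau$ and $\wt\tau$ have the same law for one $T>0$;
\item $\tau$ and $\wt\tau$ have the same law for every $T>0$;
\item $u=\wt u$ on $(0,\infty)$.
\end{enumerate}
\end{proposition}

\noindent
For the signed duration, we use the Kolmogorov distance
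\[
d(b,\wt b)=\sup_{t\in\mathbb R}|\mathbb P(V\le t)-\mathbb P(\wt V\le t)|.
\]

\begin{theorem}\label{stab}
There are $C,\theta>0$, depending only on $(R,\mathfrak b,T)$, such that for all $\varepsilon\in(0,1]$ and all $b,\wt b\in\mathcal B(R,\mathfrak b)$ with $d(b,\wt b)\le\varepsilon$,
\[
\|b-\wt b\|_{\infty,[-R,R]}\le\frac C{\log(e/\varepsilon)}
\quad\textrm{and}\quad
|b(0)-\wt b(0)|\le C\varepsilon^\theta.
\]
In particular, the law of $V$ determines $b\in\mathcal B$.
\end{theorem}

\begin{remark}
Three points are worth noting.
\begin{enumerate}
\item Outside $[-R-1,R+1]$, the drifts need not agree or obey a common bound.
\item The modulus $1/\log(e/\varepsilon)$ is optimal. Section \ref{plower} provides, for every large $n$, two drifts at distance at least $c/n$ such that $d(b,\wt b)\le Ce^{-cn}$.
\item If $b$ is odd, then $\sgn(Y_T)$ is a fair sign independent of $\tau$. Among odd drifts, Theorem \ref{stab} therefore holds with $\tau$ in place of $V$.
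\end{enumerate}
\end{remark}

\section{Back to the decreasing drift of Model (\ref{model})}\label{s3}
Theorem \ref{stab} yields a non-asymptotic risk bound on $\widehat a_N$.

\begin{theorem}\label{upper}
There is $C>0$, depending only on $(\mathfrak m,\mathfrak M,\sigma,x_0,I_0,T)$, such that for every $N\ge2$,
\[
\sup_{a\in\Cl}\mathbb E_a(\|\widehat a_N-a\|_{\infty,I_0})\le\frac C{\log N}.
\]
\end{theorem}

\noindent
The matching lower bound holds for a weaker loss and for richer data.

\begin{theorem}\label{lower}
There is $c>0$, depending on the same parameters, such that for every $N\ge2$ and every estimator $\widehat a$ computed from $(\tau_i)_{i\le N+1}$ and $(\sgn(X_t-x_0))_{t\le\tau_{N+1}}$,
\[
\sup_{a\in\Cl}\int_{I_0}\mathbb E_a(|\widehat a(x)-a(x)|)dx\ge\frac c{\log N}.
\]
\end{theorem}

\noindent
We now drop the signs. The generator $\frac12\sigma^2\partial_x^2+a\partial_x$ has discrete spectrum in the $\mathbb L^2$-space of the invariant law. Let $\mathcal N(a)$ be the set of points at which at least one of its eigenfunctions vanishes. A \emph{curve} is a map $\gamma\mapsto a_\gamma$ from an interval into $\mathcal A$ which is continuous for the uniform distance on $\mathbb R$.

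\begin{theorem}\label{nodes}
For every $a\in\mathcal A$, the set $\mathcal N(a)$ is countable and dense. Moreover:
\begin{enumerate}
\item If $x_0\in\mathcal N(a)$, there is an injective curve $(a_\gamma)_{|\gamma|<\gamma_0}$ with $a_0=a$ along which the law of $(\tau_i)_{i\ge1}$ is constant, for every $T>0$.
\item If $x_0\notin\mathcal N(a)$, every curve through $a$ along which the law of $\tau_2$ is constant, for one $T>0$, is itself constant.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\sigma$ is constant.
\begin{enumerate}
\item Translating $a$ translates $\mathcal N(a)$. So, for each $x_0$, the drifts covered by Theorem \ref{nodes}.(1) are uniformly dense in $\mathcal A$.
\item The drifts $a$ and $-a(2x_0-\cdot)$ always give the same law to the restart times. By the previous point, identifiability fails in every neighborhood of every drift, even up to this reflection.
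\item Theorem \ref{nodes}.(2) concerns continuous deformations. It does not exclude other drifts with the same restart law that cannot be joined to $a$ by such a curve.
\end{enumerate}
\end{remark}

\section{Explicit examples}\label{s4}
Take $\sigma=1$ and $a(x)=-x$. The eigenfunctions are the Hermite polynomials, given by $H_0=1$, $H_1(x)=2x$ and $H_{n+1}(x)=2xH_n(x)-2nH_{n-1}(x)$.
\begin{itemize}
\item[(A)] Let $x_0=1/2$, as in the first numerical model of \cite{M26}. By induction, $H_n(1/2)$ is an odd integer for every $n$. Hence $x_0\notin\mathcal N(a)$, and every continuous deformation of the drift changes the law of the restart times.
\item[(B)] Let $x_0=0$, the zero of $H_1$. Formula (\ref{bgamma}) below gives
\[
a_\gamma(x)=-x+\frac{\gamma e^{-x^2}}{2+\gamma\int_0^xe^{-y^2}dy}
-\frac{\gamma x^2e^{-x^2}}{1+\gamma\int_0^xy^2e^{-y^2}dy}.
\]
For small $|\gamma|$, this analytic drift satisfies $-2\le a_\gamma'\le-1/2$ and $a_\gamma(0)=\gamma/2$. For every $T$, its restart times have exactly the same law as those of the Ornstein--Uhlenbeck process.
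\end{itemize}

\section{Proofs}\label{s5}
\subsection{Classical facts}
Fix $b\in\mathcal B$, and let $H$ be the hitting time of $0$. For $z>0$, the function $f(y,z)=\mathbb E_y(e^{-zH})$ solves $\frac12f''+bf'=zf$ on each half-line. Set
\[
\Phi_\pm(z)=\mp\tfrac12\partial_yf(0\pm,z)\quad\textrm{and}\quad\Phi=\Phi_++\Phi_-.
\]
Let $\ell$ be the local time at $0$, normalized by $\mathbb E(d\ell_t)=u(t)dt$. Let $\mathbf n_\pm$ be the corresponding It\^o measures of positive and negative excursions, and let $\zeta$ be the excursion length. We use the following results of excursion theory (see \cite{IM65}, Section 6.2, and \cite{K81,KW82,SVY07}). The function $u$ is nonincreasing, and there are measures $\rho_\pm$ on $(0,\infty)$ such that
\begin{equation}\label{spectral}
\begin{gathered}
\mathbf n_\pm(\zeta>t)=\int e^{-\lambda t}\rho_\pm(d\lambda),\qquad
\Phi_\pm(z)=\int\frac z{z+\lambda}\rho_\pm(d\lambda),\\
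\int_0^\infty e^{-zt}u(t)dt=\frac1{\Phi(z)}.
\end{gathered}
\end{equation}
Thus $\Phi_\pm$ extend analytically to $\mathbb C\setminus(-\infty,0]$. Replacing $b$ by $-b(-\cdot)$ exchanges $\Phi_+$ and $\Phi_-$. We write $\Phi_+^{[y]}$ for the function $\Phi_+$ of the drift $b(y+\cdot)$. By the strong Markov property, $\partial_yf(y,z)=-2\Phi_+^{[y]}(z)f(y,z)$ for $y>0$.

Put $q=b^2+b'$, $J(y)=\int_0^yq$ and $z=\kappa^2/2$. Let $\alpha(\cdot,\kappa)$ and $\varphi(\cdot,\kappa)$ be the solutions of
\begin{equation}\label{schr}
h''=(q+\kappa^2)h
\end{equation}
with $(h,h')(0)=(1,0)$ and $(0,1)$ respectively. They are even entire functions of $\kappa$. For $\Re\kappa>0$, define the Weyl function and the Weyl solution by
\[
m(\kappa)=b(0)-2\Phi_+(\kappa^2/2)\quad\textrm{and}\quad\psi=\alpha+m\varphi.
\]
Comparing initial values gives
\begin{equation}\label{psif}
\psi(y,\kappa)=f(y,\kappa^2/2)\exp\Big(\int_0^yb\Big),\quad y\ge0,\ \kappa>0.
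\end{equation}

Finally, we use Hadamard's three-lines theorem in its sectorial form. If $h$ is analytic near the sector $\{z\neq0:0\le\arg z\le\omega\}$, with $|h|\le C$ on the sector and $|h|\le C\varepsilon$ on $(0,\infty)$, then
\begin{equation}\label{three}
|h(z)|\le C\varepsilon^{1-(\arg z)/\omega}\quad\textrm{on the sector.}
\end{equation}

\subsection{Proof of Proposition \ref{unsigned}}
We may assume that $b,\wt b\in\mathcal B(R,\mathfrak b)$, and constants depend on $(R,\mathfrak b,T)$. Introduce the entire function
\[
w(\xi)=\int_0^Tu(T-t)e^{-\xi t}dt
\]
and the measures $Q_\pm(d\lambda)=w(\lambda)\rho_\pm(d\lambda)$. By the compensation formula for excursions, for $t\ge0$,
\begin{equation}\label{lastexit}
\mathbb P(\pm V>T+t)=\int_0^Tu(r)\mathbf n_\pm(\zeta>T+t-r)dr=\int e^{-\lambda t}Q_\pm(d\lambda).
\end{equation}
In particular $Q_++Q_-$ is a probability measure. Set
\[
G_\pm(z)=\int\frac z{z+\lambda}Q_\pm(d\lambda)\quad\textrm{and}\quad G=G_++G_-,
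\]
so that
\begin{equation}\label{Gobs}
G_\pm(z)=\int_0^\infty ze^{-zt}\mathbb P(\pm V>T+t)dt,\quad z>0.
\end{equation}
No local time is gained between $T$ and $\tau$. The strong Markov property at $\tau$ therefore gives
\[
\frac1{\Phi(z)}=\mathbb E\Big(\int_0^\infty e^{-zt}d\ell_t\Big)=e^{-zT}w(-z)+\frac{\mathbb E(e^{-z\tau})}{\Phi(z)},\quad z>0.
\]
Since $\mathbb E(e^{-z\tau})=e^{-zT}(1-G(z))$, analytic continuation yields
\begin{equation}\label{factor}
w(-z)\Phi(z)=e^{zT}-1+G(z),\quad z\in\mathbb C\setminus(-\infty,0].
\end{equation}
The right-hand side is determined by the law of $\tau$, and we have to separate the two factors on the left. This requires two lemmas, proved in Sections \ref{pasym} and \ref{psector}.

\begin{lemma}\label{asym}
Let $y\in[0,R]$ and $s=\Re\kappa$. If $s\ge0$ and $|\kappa|\ge1$, then $|\alpha(y,\kappa)|+|\kappa\varphi(y,\kappa)|\lesssim e^{sy}$. There is a constant $s_0\ge2$ such that, for $s\ge s_0$,
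\begin{align}
2\kappa e^{-\kappa y}\varphi(y,\kappa)&=1-e^{-2\kappa y}+\frac{J(y)}{2\kappa}+O(s^{-2}),\label{aphi}\\
e^{\kappa y}\psi(y,\kappa)&=1-\frac{J(y)}{2\kappa}+O(s^{-2}),\label{apsi}\\
|m(\kappa)+\kappa|&\lesssim s^{-1}+|\kappa|e^{-2s}.\label{am}
\end{align}
\end{lemma}

\noindent
Applying (\ref{am}) to $b$ and to $-b(-\cdot)$, we get
\begin{equation}\label{aPhi}
\Phi(z)=\sqrt{2z}+O(z^{-1/2}),\quad z\ge s_0^2/2.
\end{equation}

\begin{lemma}\label{sector}
There is a constant $\vartheta\in(0,\pi/4)$ such that the closed sector $\Sigma=\{-1+re^{i\omega}:r\ge0,\ |\omega|\le\vartheta\}$ satisfies
\[
|w(\xi)|\asymp(1+|\xi|)^{-1}\ \textrm{ on }\Sigma,
\qquad
|\Phi(-\xi)|\asymp|\xi|^{1/2}\ \textrm{ on }\overline{\mathbb C\setminus\Sigma}.
\]
\end{lemma}

\noindent
Let $\Gamma$ be the positively oriented boundary of $\Sigma$. By Lemma \ref{sector}, the function $A=w/\wt w$ is analytic and bounded on $\Sigma$, and the function $B(\xi)=\wt\Phi(-\xi)/\Phi(-\xi)$ is analytic and bounded on $\overline{\mathbb C\setminus\Sigma}$. By (\ref{factor}),
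\[
A(\xi)-B(\xi)=\frac{(G-\wt G)(-\xi)}{\wt w(\xi)\Phi(-\xi)},\quad\xi\in\Gamma.
\]
Let $\lambda\ge0$ and $z\ge2$, and integrate against $(\xi-\lambda)^{-1}-(\xi+z)^{-1}=O(|\xi|^{-2})$. Closing the contour inside $\Sigma$ for $A$ and outside $\Sigma$ for $B$, we obtain
\begin{equation}\label{split}
A(\lambda)-\frac{\wt\Phi(z)}{\Phi(z)}=
\frac1{2\pi i}\int_\Gamma\frac{(G-\wt G)(-\xi)}{\wt w(\xi)\Phi(-\xi)}\,
\frac{\lambda+z}{(\xi-\lambda)(\xi+z)}d\xi.
\end{equation}
Under assertion (1), $G=\wt G$. Then $\wt\Phi/\Phi$ is constant on $[2,\infty)$ by (\ref{split}), and the constant is $1$ by (\ref{aPhi}). So (3) follows from (\ref{spectral}). Under (3), we have $\Phi=\wt\Phi$ and $w=\wt w$ for every $T$, and (\ref{factor}) gives (2). Clearly (2) implies (1).\qed

\subsubsection{Proof of Lemma \ref{asym}}\label{pasym}
By variation of constants, $\nu(y)=2\kappa e^{-\kappa y}\varphi(y,\kappa)$ satisfies
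\[
\nu(y)=1-e^{-2\kappa y}+\int_0^y\frac{1-e^{-2\kappa(y-t)}}{2\kappa}q(t)\nu(t)dt.
\]
The function $2e^{-\kappa y}\alpha(y,\kappa)$ satisfies the same equation with free term $1+e^{-2\kappa y}$. Gronwall's lemma gives the first claim, and then $\nu(t)=1+O(e^{-2st}+|\kappa|^{-1})$. Inserting this in the integral gives (\ref{aphi}), because each exponential has integral $O(1/s)$ and $|\kappa|\ge s$.

Next, put $R_1=R+1$ and $r=(2\Phi_+^{[R_1]}(\kappa^2/2)-b(R_1))/\kappa$. Let $h$ solve (\ref{schr}) with $(h,h')(R_1)=(1,-\kappa r)$. By (\ref{psif}), $h(y)=h(0)\psi(y,\kappa)$ for $\kappa>0$, and hence for $\Re\kappa>0$ by analyticity. The quantity
\[
\frac{2\kappa}{\kappa^2+2\lambda}=\frac1{\kappa+i\sqrt{2\lambda}}+\frac1{\kappa-i\sqrt{2\lambda}}
\]
has positive real part. So (\ref{spectral}) shows that $\Re r\ge-1/2$ when $s\ge2\mathfrak b$, and then $\varsigma=(1-r)/(1+r)$ satisfies $|\varsigma|\le3$. This is all we need to know about $b$ beyond $R_1$.

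The function $n(y)=2(1+r)^{-1}e^{-\kappa(R_1-y)}h(y)$ solves
\begin{equation}\label{volt}
n(y)=1+\varsigma e^{-2\kappa(R_1-y)}+\int_y^{R_1}\frac{1-e^{-2\kappa(t-y)}}{2\kappa}q(t)n(t)dt.
\end{equation}
As above, $n$ is bounded on $[0,R_1]$ and $n(t)=1+O(e^{-2s(R_1-t)}+|\kappa|^{-1})$. Since $e^{-2s}\lesssim s^{-2}$, it follows that
\[
n(y)=1+\frac{J(R_1)-J(y)}{2\kappa}+O(s^{-2}),\quad y\in[0,R].
\]
For $s_0$ large enough, $|n(0)|\ge1/2$, and $\psi(y,\kappa)=e^{-\kappa y}n(y)/n(0)$ gives (\ref{apsi}). Finally, $m+\kappa=n'(0)/n(0)$, and differentiating (\ref{volt}) gives
\[
n'(0)=2\kappa\varsigma e^{-2\kappa R_1}-\int_0^{R_1}e^{-2\kappa t}q(t)n(t)dt.
\]
This proves (\ref{am}).\qed

\subsubsection{Proof of Lemma \ref{sector}}\label{psector}
By (\ref{spectral}) and (\ref{aPhi}), for a large constant $z$, $\int_0^Tu\le e^{zT}/\Phi(z)\le C$. Hence also $u(T/2)\le C$. By Girsanov's theorem, $u(T)$ is at least $\exp(-T\|q\|_{\infty,[-1,1]}/2)$ times the corresponding density of a Brownian motion killed on leaving $(-1,1)$. So $u(T)\ge c$. As $u$ is nonincreasing, splitting the integrals at $T/2$ gives, for real $\lambda\ge-1$,
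\[
w(\lambda)\asymp\frac1{2+\lambda}\quad\textrm{and}\quad
\int_0^Ttu(T-t)e^{-\lambda t}dt\lesssim\frac1{(2+\lambda)^2}.
\]
For $\xi\in\Sigma$ and $\lambda=\Re\xi$, we deduce that
\[
|w(\xi)-w(\lambda)|\le\frac{C|\Im\xi|}{(2+\lambda)^2}\le C\tan(\vartheta)w(\lambda).
\]
The first claim follows once $C\tan\vartheta\le1/2$.

If $\xi\in\overline{\mathbb C\setminus\Sigma}$, then $z=-\xi$ satisfies $|z|\ge\sin\vartheta$ and $|\arg z|\le\pi-\vartheta$. Thus $|z+\lambda|\asymp|z|+\lambda$ for $\lambda\ge0$, and the numbers $(z+\lambda)^{-1}$ all lie in one cone of opening at most $\pi-\vartheta$. By (\ref{spectral}), $|\Phi(z)|\asymp\Phi(|z|)$. Lastly, $\Phi(t)\asymp\sqrt t$ for $t\ge\sin\vartheta$, by (\ref{aPhi}) and because $\Phi(t)$ increases while $\Phi(t)/t$ decreases.\qed

\subsection{Proof of Theorem \ref{stab}}
By reflection, it suffices to work on $[0,R]$. We first show that $w$ and $m$ depend on the law of $V$ in a H\"older way. The logarithm appears only in the last step.

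\medskip\noindent
{\bf Bound on $w/\wt w-1$.} By (\ref{Gobs}), $|G_\pm-\wt G_\pm|\le\varepsilon$ on $(0,\infty)$. These differences are bounded on $\{|\arg z|\le\pi-\vartheta/2\}$, since $Q_\pm$ and $\wt Q_\pm$ have mass at most $1$. By (\ref{three}),
\begin{equation}\label{Gsmall}
|(G_\pm-\wt G_\pm)(-\xi)|\lesssim\eta:=\varepsilon^{\vartheta/(2\pi)},\quad\xi\in\Gamma.
\end{equation}
For $\xi=-1+te^{\pm i\vartheta}\in\Gamma$, $\lambda\ge0$ and $z\ge2$, we have
\[
|\xi|\asymp1+t,\qquad|\xi-\lambda|\asymp1+t+\lambda,\qquad|\xi+z|\asymp t+z.
\]
So (\ref{split}), (\ref{aPhi}) and Lemma \ref{sector} give
\[
|A(\lambda)-1|\lesssim\frac1z+\eta\int_0^\infty\frac{(\lambda+z)\sqrt t}{(t+\lambda)(t+z)}dt
\lesssim\frac1z+\eta\sqrt{\lambda+z}.
\]
The choice $z=2/\eta$ yields
\begin{equation}\label{Asmall}
|A(\lambda)-1|\lesssim\eta^{1/2},\quad0\le\lambda\le2/\eta.
\end{equation}

\medskip\noindent
{\bf Bound on $\Phi_+-\wt\Phi_+$.} For $z\ge2$, set
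\[
D(z)=\int\frac{(Q_+-\wt Q_+)(d\lambda)}{\wt w(\lambda)(z+\lambda)}
=\frac{\Phi_+(z)-\wt\Phi_+(z)}z+\int\frac{A(\lambda)-1}{z+\lambda}\rho_+(d\lambda).
\]
We know that $A$ is bounded and that $\int(z+\lambda)^{-1}\rho_+(d\lambda)\le\Phi(z)/z\lesssim z^{-1/2}$, and likewise for $\wt\rho_+$. Hence $|D(z)|\lesssim z^{-1/2}$. Splitting at $\lambda=2/\eta$ and using (\ref{Asmall}), we also get
\[
\int\frac{|A(\lambda)-1|}{z+\lambda}\rho_+(d\lambda)\lesssim\eta^{1/2}+\int\frac{\rho_+(d\lambda)}{2/\eta+\lambda}\lesssim\eta^{1/2}.
\]
Let $z'=z/\eta$. The function $\xi\mapsto(z'-z)/(\wt w(\xi)(z+\xi)(z'+\xi))$ is analytic on $\Sigma$ and is $O(1/|\xi|)$ at infinity. Represent it by Cauchy's formula and integrate against $Q_+-\wt Q_+$. Since $\int(\xi-\lambda)^{-1}Q_+(d\lambda)=G_+(-\xi)/\xi$,
\[
D(z)-D(z')=\frac1{2\pi i}\int_\Gamma\frac{(G_+-\wt G_+)(-\xi)}{\xi\wt w(\xi)}\,\frac{z'-z}{(z+\xi)(z'+\xi)}d\xi.
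\]
By (\ref{Gsmall}) and Lemma \ref{sector}, the right-hand side is $O(\eta\log(z'/z))=O(\eta^{1/2})$. As $|D(z')|\lesssim\eta^{1/2}$, we conclude that
\begin{equation}\label{Phismall}
|\Phi_+(z)-\wt\Phi_+(z)|\lesssim\eta^{1/2}z,\quad z\ge2.
\end{equation}

\medskip\noindent
{\bf Bound on $m-\wt m$.} For real $\kappa\ge s_0$, (\ref{am}) and (\ref{Phismall}) give
\[
|(m-\wt m)(\kappa)|\lesssim\kappa^{-1}\quad\textrm{and}\quad
|(m-\wt m)(\kappa)-(b(0)-\wt b(0))|\lesssim\eta^{1/2}\kappa^2.
\]
Taking $\kappa=\kappa_1:=s_0\eta^{-1/6}$ shows that $|b(0)-\wt b(0)|\lesssim\eta^{1/6}=\varepsilon^\theta$, where $\theta=\vartheta/(12\pi)$. This is the second assertion of the theorem. Using the first inequality above $\kappa_1$ and the second below $\kappa_1$, we get $|m-\wt m|\lesssim\varepsilon^\theta$ on $[s_0,\infty)$.

By (\ref{am}), $(m-\wt m)/\kappa$ is bounded on $\{s=\Re\kappa\ge s_0\}$. Apply (\ref{three}) in the two quadrants with vertex $s_0$. Since $\pi/2-|\arg(\kappa-s_0)|\ge(s-s_0)/|\kappa|$,
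\begin{equation}\label{msmall}
\frac{|(m-\wt m)(\kappa)|}{|\kappa|}\lesssim\exp\Big(-\frac{2\theta}\pi\log(1/\varepsilon)\frac{s-s_0}{|\kappa|}\Big),\quad s\ge s_0.
\end{equation}

\medskip\noindent
{\bf Bound on $b-\wt b$.} Put
\[
L=\frac{2\theta\log(1/\varepsilon)}{\pi(2R+1)}.
\]
If $L<1$, the result follows from $|b-\wt b|\le2\mathfrak b$. Assume that $L\ge1$, and let $\mathcal C$ be the half-circle $\{|\kappa|=L,\ s\ge0\}$, run from $-iL$ to $iL$. Fix $y\in[0,R]$ and consider the odd entire function
\[
E(\kappa)=2\kappa(\varphi\wt\alpha-\wt\varphi\alpha)(y,\kappa).
\]
We claim that
\begin{equation}\label{Eest}
\Big|E(\kappa)-\frac{J(y)-\wt J(y)}\kappa\Big|\lesssim\frac1{s^2},\quad\kappa\in\mathcal C,\ s>0.
\end{equation}
For $s\le s_0$, the left-hand side is bounded by the first part of Lemma \ref{asym}, which is enough. For $s\ge s_0$, write
\[
E=2\kappa(\varphi\wt\psi-\wt\varphi\psi)+2\kappa(m-\wt m)\varphi\wt\varphi.
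\]
By (\ref{msmall}) and the choice of $L$, the second term is $O(e^{-(2R+1)s}e^{2Rs})=O(s^{-2})$. By (\ref{aphi}) and (\ref{apsi}), the first term equals
\[
\frac{J(y)-\wt J(y)}{2\kappa}(2-e^{-2\kappa y})+O(s^{-2}).
\]
Since $|J(y)-\wt J(y)|e^{-2sy}\lesssim ye^{-2sy}\lesssim1/s$, Inequality (\ref{Eest}) follows.

Multiply by $(1+\kappa^2/L^2)^2$, whose modulus on $\mathcal C$ is $4s^2/L^2$, and integrate over $\mathcal C$. An odd entire function has an even primitive, so its integral over $\mathcal C$ vanishes. Therefore
\[
\int_{\mathcal C}\Big(1+\frac{\kappa^2}{L^2}\Big)^2E(\kappa)d\kappa=0
\quad\textrm{and}\quad
\int_{\mathcal C}\Big(1+\frac{\kappa^2}{L^2}\Big)^2\frac{d\kappa}\kappa=i\pi.
\]
As $\mathcal C$ has length $\pi L$, (\ref{Eest}) gives $\|J-\wt J\|_{\infty,[0,R]}\lesssim1/L$. Finally, $\delta=b-\wt b$ satisfies
\[
\delta(y)=\delta(0)+J(y)-\wt J(y)-\int_0^y(b+\wt b)\delta.
\]
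By Gronwall's lemma, $\|\delta\|_{\infty,[0,R]}\lesssim\varepsilon^\theta+1/L\lesssim1/\log(e/\varepsilon)$.\qed

\subsection{Proof of Theorem \ref{upper}}
Let $\Lambda(x)=\int_{x_0}^xdt/\sigma(t)$. By It\^o's formula, $Y=\Lambda(X)$ has unit volatility and drift
\begin{equation}\label{lamperti}
b=\Big(\frac a\sigma-\frac{\sigma'}2\Big)\circ\Lambda^{-1}.
\end{equation}
It has the same signed durations as $X$. Uniformly over $a\in\Cl$,
\begin{equation}\label{growth}
|b(y)|+|b'(y)|\le C(1+|y|)\quad\textrm{and}\quad yb(y)\le C-cy^2.
\end{equation}
So these drifts lie in a single class $\mathcal B(R,\mathfrak b)$ with $\Lambda(I_0)\subset[-R,R]$.

Let $\Delta=\|F_{\widehat a_N}-F_a\|_\infty$. By construction, $\Delta\le2\|\widehat F_N-F_a\|_\infty+N^{-1/2}$, and the Dvoretzky--Kiefer--Wolfowitz inequality gives $\mathbb E_a(\Delta)\lesssim N^{-1/2}$. Apply Theorem \ref{stab} with $\varepsilon=N^{-1/4}$ on $\{\Delta\le N^{-1/4}\}$, and with $\varepsilon=1$ elsewhere. By Markov's inequality,
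\[
\mathbb E_a(\|\widehat a_N-a\|_{\infty,I_0})\lesssim\frac1{\log N}+N^{-1/4}\lesssim\frac1{\log N}.
\]
This is the announced bound.\qed

\subsection{Proof of Theorem \ref{lower}}\label{plower}
After a reflection about $x_0$ if necessary, choose $x_0<x_1<x_2$ with $[x_1,x_2]\subset I_0$, and put $y_j=\Lambda(x_j)$. Let $n$ be a large integer and $k=4n$.

\medskip\noindent
{\bf A sphere of drifts.} For $v=(v_0,\dots,v_k)$ in the unit sphere $\mathbb S^k$, cut $[0,1]$ into consecutive intervals of lengths $v_0^2,\dots,v_k^2$, and consider the step function equal to $\sgn(v_i)$ on the $i$-th interval. Let $\omega_j(v)$ be its mean over $((j-1)/(2k),j/(2k))$, for $j=1,\dots,2k$. Each $\omega_j$ is continuous, odd and bounded by $1$. There are at most $k$ cut points, so $|\omega_j(v)|=1$ for at least $k$ indices. Fix a nonzero $\chi\in C^1(\mathbb R)$ supported in $(0,1)$, and set
\[
a_v(x)=-\frac{\mathfrak m+\mathfrak M}2(x-x_0)+\frac{c_0}k\sum_{j=1}^{2k}\omega_j(v)\chi\Big(2k\frac{x-x_1}{x_2-x_1}-j+1\Big).
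\]
For a small constant $c_0>0$, every $a_v$ belongs to $\Cl$, and
\begin{equation}\label{sep}
\int_{I_0}|a_v-a_{-v}|\ge\frac cn,\quad v\in\mathbb S^k.
\end{equation}
Let $b_v$ be the drift associated with $a_v$ by (\ref{lamperti}). Outside $[y_1,y_2]$, it does not depend on $v$.

\medskip\noindent
{\bf Choice of $v$.} Let $\mathbf M_v(z)$ be the $2\times2$ matrix which maps $(h,h')(y_2)$ to $(h,h')(y_1)$ for the solutions of
\begin{equation}\label{ode}
\tfrac12h''+b_vh'=zh.
\end{equation}
It is entire in $z$, and its Taylor coefficients at $0$ are real and continuous in $v$. The first $n$ coefficients of its four entries define a continuous map from $\mathbb S^k$ into $\mathbb R^k$. By the Borsuk--Ulam theorem, this map takes the same value at some pair $\pm v$, which we now fix.

Gronwall's lemma applied to $(h,h'/n)$ shows that $\|\mathbf M_{\pm v}(z)\|\le Ce^{Cn}$ for $|z|\le n^2$. The same bound holds for the transfer matrix from $y_1$ to $0$, which does not depend on $v$. By Schwarz's lemma,
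\begin{equation}\label{schwarz}
\|\mathbf M_v(z)-\mathbf M_{-v}(z)\|\le Ce^{Cn}(|z|/n^2)^n,\quad|z|\le n^2.
\end{equation}

\medskip\noindent
{\bf Passage times.} Let $\mu_v$ be the law of the passage time from $y_1$ to $0$ under the drift $b_v$. Its Laplace transform is $f_v(y_1,\cdot)$. For $\Re z\ge0$, $z\neq0$, let $h_v$ solve (\ref{ode}) with
\[
(h_v,h_v')(y_2)=(1,-2\Phi_+^{[y_2]}(z)).
\]
These initial values do not depend on $v$, and are $O(1+|z|)$ by (\ref{spectral}). For $y\ge0$, the identity $h_v(y)=h_v(0)f_v(y,z)$ holds when $z>0$, and hence for all $z$ under consideration. Since $|f_v|\le1$ and $h_v(y_2)=1$, we have $|h_v(0)|\ge1$. Consequently,
\[
|f_v(y_1,z)-f_{-v}(y_1,z)|\le|h_v(y_1)-h_{-v}(y_1)|+|h_v(0)-h_{-v}(0)|.
\]
By (\ref{schwarz}), this is at most $Ce^{-n}$ for $|z|\le c_1n^2$, provided the constant $c_1$ is small enough. For purely imaginary $z$ with $|z|\ge c_1n^2$, (\ref{psif}) and (\ref{apsi}) give
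\[
|f_{\pm v}(y_1,z)|\le C\exp(-y_1|z|^{1/2}).
\]
By Plancherel's theorem, $\mu_v$ and $\mu_{-v}$ have densities at $\mathbb L^2$-distance at most $Ce^{-cn}$. Their means,
\[
2\int_0^{y_1}\int_y^\infty\exp\Big(2\int_y^tb_{\pm v}\Big)dt\,dy,
\]
are bounded by (\ref{growth}). The Cauchy--Schwarz inequality on $[0,t]$ and Markov's inequality on $(t,\infty)$ give $\|\mu_v-\mu_{-v}\|_{\rm TV}\lesssim\sqrt te^{-cn}+1/t$. Optimizing in $t$, we get, with a new constant $c$,
\begin{equation}\label{tv}
\|\mu_v-\mu_{-v}\|_{\rm TV}\le Ce^{-cn}.
\end{equation}

\medskip\noindent
{\bf Coupling of the observations.} Cut the path of $Y$ into alternating ascents, from $0$ until $y_1$ is hit, and descents, from $y_1$ until $0$ is hit. These pieces are independent. The law of an ascent does not depend on $v$, and $Y$ is positive during a descent. So the sign process is a function of the ascents and of the durations of the descents.

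Couple the models $v$ and $-v$ by using the same ascents, and independent maximal couplings of the durations of the descents. Let $\beta_j$ be the duration of the $j$-th ascent. If $\beta_1+\dots+\beta_{j-1}>T$, the $(j-1)$-th descent ends at a zero of $Y$ later than $T$, so the $j$-th descent starts after $\tau$. Hence the two versions of $(\tau,(\sgn Y_t)_{t\le\tau})$ differ with probability at most
\[
\|\mu_v-\mu_{-v}\|_{\rm TV}\sum_{j\ge1}\mathbb P(\beta_1+\dots+\beta_{j-1}\le T)
\le\frac{e^T\|\mu_v-\mu_{-v}\|_{\rm TV}}{1-\mathbb E(e^{-\beta_1})}.
\]
The data consist of $N$ independent copies of this pair. By (\ref{tv}), their laws under $a_v$ and $a_{-v}$ are at total variation distance at most $CNe^{-cn}$. This is at most $1/2$ for $n=\lceil C'\log N\rceil$, with $C'$ a large constant. By Le Cam's two-point inequality and (\ref{sep}), the larger of the risks of $\widehat a$ at $a_v$ and $a_{-v}$ is at least $\frac14\int_{I_0}|a_v-a_{-v}|\ge c/\log N$.\qed

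\subsection{Proof of Theorem \ref{nodes}}
Let $b$ be given by (\ref{lamperti}); constants may now depend on $a$. By (\ref{growth}), $cy^2-C\le q(y)\le C(1+y^2)$. Multiplication by $\exp(\int_0^yb)$ turns the generator of $Y$ into $-\mathcal H$, where $\mathcal H=\frac12(-\partial_y^2+q)$, and preserves the zeros of the eigenfunctions.

We use the following standard facts on potentials tending to $+\infty$ (see Teschl \cite{T14}, Chapter 9). At each of $\pm\infty$, Equation (\ref{schr}) has at most one square integrable solution up to a factor. The operator $\mathcal H$ has discrete simple spectrum on $\mathbb R$, and so do its Dirichlet restrictions to the two half-lines, whose spectra we denote by $\mathfrak S_\pm$. The Weyl function of a half-line is meromorphic, with poles exactly at the Dirichlet eigenvalues. Since the solution in (\ref{psif}) is square integrable, this means that $\rho_\pm$ is purely atomic and that its set of atoms is $\mathfrak S_\pm$.

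The zeros of each eigenfunction are isolated, so $\mathcal N(a)$ is countable. By Sturm's comparison theorem, a given open interval contains a zero of every eigenfunction whose eigenvalue is large enough. So $\mathcal N(a)$ is dense.

\medskip\noindent
{\bf Proof of (1).} Let $g$ be a real eigenfunction with $\mathcal Hg=\lambda g$ and $g(0)=0$. Then $g'(0)\neq0$, and $\lambda>0$ because the ground state $\exp(\int_0^yb)$ has no zero. Put $g_1=g'-bg$, so that
\[
g_1'=-2\lambda g-bg_1\quad\textrm{and}\quad(gg_1)'=g_1^2-2\lambda g^2.
\]
For small $|\gamma|$, define
\[
\Theta_0(y)=1+\gamma\int_0^yg^2,\qquad
\Theta_1(y)=1+\frac\gamma{2\lambda}\int_0^yg_1^2=\Theta_0(y)+\frac\gamma{2\lambda}(gg_1)(y),
\]
and
\begin{equation}\label{bgamma}
b_\gamma=b+\Big(\log\frac{\Theta_1}{\Theta_0}\Big)'.
\end{equation}
For large $|y|$ we have $(g^2)''\ge4g^2$. As $g^2$ is integrable, $g$ decays exponentially, and so do $g''=(q-2\lambda)g$ and $g'$. Thus $g^2$, $g_1^2$ and their derivatives are bounded and integrable. It follows that, near $\gamma=0$, the maps $\gamma\mapsto b_\gamma-b$ and $\gamma\mapsto b_\gamma'-b'$ are Lipschitz for $\|\cdot\|_\infty$. Therefore
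\[
a_\gamma=a+\sigma\cdot(b_\gamma-b)\circ\Lambda
\]
is a curve in $\mathcal A$ for small $|\gamma|$. It is injective because $b_\gamma(0)=b(0)+\gamma g'(0)^2/(2\lambda)$.

It remains to show that $\Phi$ does not depend on $\gamma$. Put $p=\gamma g/\Theta_0$ and $q_\gamma=q-2(pg)'$. Differentiating twice gives $p''=(q_\gamma-2\lambda)p$. For $\kappa\ge0$ and a solution $h$ of (\ref{schr}), set
\[
I=\frac{gh'-g'h}{\kappa^2+2\lambda}\quad\textrm{and}\quad h_\gamma=h-pI.
\]
Then $I'=gh$, and
\[
h_\gamma''=(q+\kappa^2)h-(q_\gamma-2\lambda)pI-2p'gh-p(gh)'=(q_\gamma+\kappa^2)h_\gamma.
\]
For $\kappa=0$ and $h=\exp(\int_0^yb)$, we find $h_\gamma=h\Theta_1/\Theta_0=\exp(\int_0^yb_\gamma)$. Hence $q_\gamma=b_\gamma^2+b_\gamma'$.

Now let $\kappa>0$, and let $h^\pm$ be the solution of (\ref{schr}) which is square integrable at $\pm\infty$ and equal to $1$ at $0$. By (\ref{psif}) and its reflection,
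\begin{equation}\label{jump}
2\Phi(\kappa^2/2)=(h^-)'(0)-(h^+)'(0).
\end{equation}
For $h=h^\pm$, the derivative $I'=gh^\pm$ is integrable at $\pm\infty$. So $I$ is bounded there, and $h_\gamma^\pm$ is square integrable there. Since $g(0)=0$,
\[
h_\gamma^\pm(0)=1\quad\textrm{and}\quad(h_\gamma^\pm)'(0)=(h^\pm)'(0)+\frac{\gamma g'(0)^2}{\kappa^2+2\lambda}.
\]
Thus $h_\gamma^\pm$ are the solutions which enter (\ref{jump}) for the drift $b_\gamma$, and the two corrections cancel. So $\Phi$, and with it $u$, is independent of $\gamma$. Proposition \ref{unsigned} concludes the proof, because the durations are i.i.d.

\medskip\noindent
{\bf Proof of (2).} If $\lambda\in\mathfrak S_+\cap\mathfrak S_-$, a nonzero solution of $\mathcal Hg=\lambda g$ with $g(0)=0$ is square integrable on $\mathbb R$. Since $x_0\notin\mathcal N(a)$, the sets $\mathfrak S_+$ and $\mathfrak S_-$ are therefore disjoint.

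Let $(a_\gamma)$ be a curve as in the statement, with $a_0=a$. By Proposition \ref{unsigned} and the uniqueness of the measure in (\ref{spectral}),
\begin{equation}\label{sum}
\rho_+^\gamma+\rho_-^\gamma=\rho_++\rho_-.
\end{equation}
Let $\lambda_j^\pm(\gamma)$ be the $j$-th Dirichlet eigenvalue on the half-line $\pm(0,\infty)$. On smooth functions with compact support in this half-line, the quadratic form of $2\mathcal H$ is $\int(h'-bh)^2$. The min-max principle then gives
\[
\Big|\sqrt{2\lambda_j^\pm(\gamma)}-\sqrt{2\lambda_j^\pm(\gamma')}\Big|\le\|b_\gamma-b_{\gamma'}\|_\infty.
\]
So $\lambda_j^\pm(\cdot)$ is continuous. By (\ref{sum}), it takes its values in the discrete set $\mathfrak S_+\cup\mathfrak S_-$, and hence it is constant. Thus $\rho_\pm^\gamma$ is carried by $\mathfrak S_\pm$. As these two sets are disjoint, (\ref{sum}) forces $\rho_\pm^\gamma=\rho_\pm$. The weight $w$ is also independent of $\gamma$, so by (\ref{lastexit}) the law of $V$ is constant along the curve. Theorem \ref{stab} gives $a_\gamma=a$.\qed

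\end{document}
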